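\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mech}{Mechanism}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\D}{\mathrm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\near}[1]{\lfloor #1\rceil}

\title{Lower bounds for differentially private halfspace depth values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ramsay and Chenouri (2021) privatize the vector of sample depth values by adding non-vanishing noise to every entry. We ask what accuracy is possible when only the sorted values are wanted. Consider halfspace depth in a fixed dimension $d\geq2$, with $\epsilon\leq1$, $\delta/\epsilon$ small and $n\epsilon$ large. We prove that every $(\epsilon,\delta)$-differentially private mechanism has worst-case mean absolute error at least of order $(n\epsilon)^{-2d/(3d-1)}$, even for data on a grid of polynomial size. When $\delta>0$ and the data lie in a known finite set $\cU$, we attain this rate up to a factor $\log^2(n|\cU|/\delta)$. For unrestricted data and $\delta>0$ we attain $(n\epsilon)^{-2/3}$ up to logarithms, and no larger exponent holds in all dimensions. For the least favourable $k\leq n\epsilon$ prescribed points of such a grid, the optimal error is $k^{1/2-1/(2d)}/(n\epsilon)$ up to a factor $\log^3(n|\cU|/\delta)$. However, when $n\epsilon$ and $\epsilon/\delta$ are exponentially large in $k$, the error $k/(n\epsilon)$ of the Laplace mechanism is optimal up to a constant, already in the plane.
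\end{abstract}

\begin{center}\small\textbf{\textit{Keywords---}} Differential privacy, Halfspace depth, Lower bound, Range counting\end{center}

\section{Introduction}

A differentially private statistic must look nearly the same whether or not one record is changed. Robust statistics are therefore natural candidates for private release, and depth functions are the standard robust way to order multivariate data. Ramsay and Chenouri (2021) began the systematic study of private depth values. They showed that the depth of one fixed point can be released with noise far below the sampling error, and suggested composition for several points. For the depths of the $n$ observations themselves, their Mechanism 6 adds noise that does not vanish as $n$ grows. They attribute this to the amount of information that the vector carries about the population.

No mechanism can release that vector consistently, because its $i$th entry discloses whether person $i$ is an outlier (Remark \ref{rem:label}). For many purposes, though, it does not matter whose depth is whose. The depth level at which a central region captures a given share of the sample, which is used in bagplots and scale curves (Liu et al., 1999), depends only on the sorted depth values. Releasing the sorted values is not an ordinary quantile problem, since one record can change all $n$ of them. We determine how far the results of Ramsay and Chenouri can be improved for this problem and for the problem of several fixed points. Errors below are worst-case over databases, $d\geq2$ is fixed and $\epsilon\leq 1$.
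\begin{itemize}
\item If $\delta/\epsilon$ is small and $n\epsilon$ is large, the sorted halfspace depth values require mean absolute error of order $(n\epsilon)^{-2d/(3d-1)}$ (Theorem \ref{thm:sorted}). For $\delta>0$ and a known finite domain $\cU$, we match this up to a factor $\log^2(n|\cU|/\delta)$ (Theorem \ref{thm:upper}). In the plane the exponent is $4/5$.
\item For $\delta>0$, arbitrary data and any $[0,1]$-valued depth with sensitivity $O(1/n)$, a simple mechanism attains $(n\epsilon)^{-2/3}$ up to logarithms (Theorem \ref{thm:free}). For fixed $\epsilon$ and polynomially small $\delta$, this is already $o(n^{-1/2})$.
\item For $k\leq n\epsilon$ prescribed points, composition of Gaussian mechanisms gives error about $k^{1/2}/(n\epsilon)$. On a grid of polynomial size and with polynomially small $\delta$, the correct order for the least favourable points is $k^{1/2-1/(2d)}/(n\epsilon)$, up to logarithms (Theorems \ref{thm:points} and \ref{thm:upper}).
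\item If $n\epsilon$ and $\epsilon/\delta$ are exponentially large in $k$, composition of Laplace mechanisms is optimal up to an absolute constant for some $k$ collinear points in the plane (Theorem \ref{thm:laplace}).
\end{itemize}

The closest earlier work is that of Muthukrishnan and Nikolov (2012), who showed that private halfspace counting on $n$ points has error of order $n^{1/2-1/(2d)}$ for constant privacy parameters. A depth value is a minimum of halfspace counts, and neither of their bounds transfers directly. The minimum may ignore the halfspaces that are hard to count, and the halfspace that attains it is itself private. Moreover, $2d/(3d-1)>1/2+1/(2d)$ for all $d\geq2$, so the sorted depths can be released polynomially more accurately than the halfspace probabilities that define them.

Other work on private depth concerns medians and depth regions (Beimel et al., 2019; Gao and Sheffet, 2020; Ramsay and Spicker, 2023). Ramsay et al.\ (2022, Section 7) give finite-sample bounds for one depth value and note that the $n$ private sample depths cannot simply be plugged into an inference procedure. Degree sequences under node privacy share the feature that one record perturbs all the others. Sorting and blurring have both been used for them (Raskhodnikova and Smith, 2015; Raskhodnikova et al., 2026). Other borrowed ideas are credited where they appear.

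\section{Differential Privacy}

A database is a tuple $\X=(X_1,\ldots,X_n)\in\cU^n$, where $n\geq2$ and $\cU\subset\R^d$ is public. Its empirical measure is $F_n$. Two databases are adjacent if they differ in one entry. Throughout, $d\geq2$ and $0<\epsilon\leq1$. Unless called absolute, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ may depend on $d$, and on nothing else. We write $[N]=\{1,\ldots,N\}$, and $y^\uparrow$ for the increasing rearrangement of a vector $y$. Recall that $\|y^\uparrow-x^\uparrow\|_1\leq\|y-x\|_1$.

\begin{definition}
Random elements $Y,Y'$ are $(\epsilon,\delta)$-close if $\Pr(Y\in B)\leq e^\epsilon\Pr(Y'\in B)+\delta$ for all measurable $B$, and the same holds with $Y$ and $Y'$ exchanged. A mechanism is $(\epsilon,\delta)$-differentially private if its outputs on any two adjacent databases are $(\epsilon,\delta)$-close.
\end{definition}

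When constructing mechanisms we assume $0<\delta\leq1/2$ and put
$$\epsilon_0=\epsilon/6,\qquad \delta_0=\delta/(50n),\qquad \kappa=\sqrt{2\log(2/\delta_0)}/\epsilon_0.$$
Closeness is preserved by post-processing. We also use three standard facts (Dwork and Roth, 2014).
\begin{enumerate}
\item[(P1)] The ends of a chain of $s$ links, each $(\epsilon,\delta)$-close, are $(s\epsilon,se^{s\epsilon}\delta)$-close.
\item[(P2)] If $Z$ is a standard Gaussian vector and $\|a\|_2\leq1/\kappa$, then $Z$ and $Z+a$ are $(\epsilon_0,\delta_0)$-close.
\item[(P3)] An adaptive composition of $R$ mechanisms, each $(\epsilon_0/\sqrt{8R\log(1/\delta_0)},0)$-differentially private, is $(\epsilon_0,\delta_0)$-differentially private.
\end{enumerate}
Our mechanisms add noise both before and after a nonlinear map. The next lemma lets the first noise absorb most of the effect of a record and the second noise absorb the rest.

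\begin{lem}\label{lem:mask}
Let $Z$ be a standard Gaussian vector, $\mathcal M$ a randomized map independent of $Z$, $f$ and $f'$ measurable maps, and $a$ a fixed vector with $\|a\|_2\leq1/\kappa$. Suppose that $\mathcal M(f(z))$ and $\mathcal M(f'(z+a))$ are $(\epsilon_0,\delta_0)$-close for all $z$ in a set of Gaussian measure at least $1-\delta_0$. Then $\mathcal M(f(Z))$ and $\mathcal M(f'(Z))$ are $(2\epsilon_0,5\delta_0)$-close.
\end{lem}

\section{Data Depth}

\begin{definition}[Halfspace depth; Tukey, 1975]
$\HD(z;F_n)$ is the minimum of $F_n(H)$ over closed halfspaces $H$ that contain $z$.
\end{definition}

The minimum is unchanged if $z$ is required to lie on the boundary of $H$. A depth $\D$ has sensitivity $c_\D/n$ if replacing one observation changes $\D(z;F_n)$ by at most $c_\D/n$ at every fixed $z$. One may take $c_\D=1$ for halfspace and integrated rank-weighted depth, and $c_\D=d+1$ for simplicial depth (Ramsay and Chenouri, 2021).

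Let $\mathbf D(\X)=(\HD(X_i;F_n))_{i\leq n}$. We study
\begin{align*}
\cE^\uparrow(\cU)&=\inf\sup_{\X\in\cU^n}\frac1n\,\E\big\|\widetilde{\mathbf D}-\mathbf D(\X)^\uparrow\big\|_1,\\
\cE(z_1,\ldots,z_k;\cU)&=\inf\sup_{\X\in\cU^n}\frac1k\sum_{i=1}^k\E\big|\widetilde \D_i-\HD(z_i;F_n)\big|,
\end{align*}
where the infima are over $(\epsilon,\delta)$-differentially private mechanisms $\widetilde{\mathbf D}$ on $\cU^n$. For a sorted output, the first loss is the Wasserstein distance between the released and the true distribution of depths.

\begin{remark}\label{rem:label}
Sorting is necessary. Place each of $\lfloor n/3\rfloor$ observations at $0$ or at $e_1$ according to a fair coin, and all others at $0$. Such an observation has depth at least $2/3$ in the first case and at most $1/3$ in the second. A private guess of its coin is wrong with probability at least $(1-\delta)/(1+e^\epsilon)$. So for $n\geq3$ and $\delta\leq1/2$, the mean absolute error for the unsorted vector is bounded away from zero.
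\end{remark}

A set \emph{separates} two points if it contains exactly one of them. We use two facts about closed halfspaces (Chazelle and Welzl, 1989; Haussler, 1995; see Matou\v sek, 1999, Chapter 5).
\begin{enumerate}
\item[(G1)] Let $r\geq1$ and let $H$ be uniform on a finite multiset of halfspaces. If every two points of $\cV$ are separated by $H$ with probability more than $1/r$, then $|\cV|\leq Cr^d$.
\item[(G2)] Every finite $\cV\subset\R^d$ can be ordered so that each halfspace separates at most $C|\cV|^{1-1/d}$ pairs of consecutive points.
\end{enumerate}

\section{Lower Bounds for Private Depth Values}

The following is our main result. It includes pure differential privacy, $\delta=0$.

\begin{theorem}\label{thm:sorted}
There are $c,C>0$, depending only on $d$, such that if $0\leq\delta\leq c\epsilon$, $n\epsilon\geq C$ and $N\geq(n\epsilon)^5$, then
$$\cE^\uparrow(\R^d)\geq\cE^\uparrow([N]^d)\geq c\,(n\epsilon)^{-2d/(3d-1)}.$$
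\end{theorem}

\begin{theorem}\label{thm:points}
There are $c,C>0$, depending only on $d$, such that if $0\leq\delta\leq c\epsilon$, $C\leq k\leq n\epsilon$ and $N\geq k^5$, then some distinct $z_1,\ldots,z_k\in[N]^d$ satisfy
$$\cE(z_1,\ldots,z_k;[N]^d)\geq c\,\frac{k^{1/2-1/(2d)}}{n\epsilon}.$$
\end{theorem}

Both theorems come from databases on which halfspace depth computes a discrete Radon transform exactly. Let $P$ be an odd integer and put
$$p=d-1,\qquad L=5dP,\qquad L'=12d^2L,\qquad \cA=\{2,2+1/P,\ldots,3-1/P\}^{p}.$$
Let $A$ be the matrix with entries
$$A_{(w,t),(a,j)}=\ind{j=t+\near{w^\top a}},$$
where $\near{\cdot}$ is the nearest integer. The rows are indexed by $q=(w,t)$ with $w\in\{0,\ldots,P-1\}^p$ and integers $-3dP\leq t<3dP$. The columns are indexed by $a\in\cA$ and integers $|j|\leq L'$. Since $P$ is odd, $w^\top a$ is at distance at least $1/(2P)$ from $\mathbb Z+1/2$. There are $K=6dP^d$ rows and $M\asymp P^d$ columns, and every row has exactly $P^p$ ones.

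\begin{lem}\label{lem:embed}
There is $C_1\geq6d$ such that the following holds for all sufficiently large odd $P$ and all integers $1\leq b\leq u$ and $n\geq C_1uP^d$. There exist points $z_q\in[P^{10}]^d$, numbers $c_q$ with $|c_q-c_{q'}|\geq u$ for $q\neq q'$, and databases $\X^\sigma$ of $n$ points of $[P^{10}]^d$, indexed by $\sigma\in\{0,1\}^M$, with these properties.
\begin{enumerate}
\item[(i)] Changing one bit of $\sigma$ changes $b$ observations.
\item[(ii)] The depth of $z_q$ with respect to $\X^\sigma$ is $(c_q+b(A\sigma)_q)/n$.
\item[(iii)] These $K$ depths, sorted and each repeated $u$ times, fill a block of positions of $\mathbf D(\X^\sigma)^\uparrow$ that does not depend on $\sigma$.
\end{enumerate}
\end{lem}

The databases have heavy atoms on $d$ parallel lines, spaced along a slightly concave sequence. These force the minimizing halfspace at $z_q$ to be nearly a prescribed one. The atoms on different lines have slightly different weights, and this writes the index $q$ into the offset $c_q$. The sorted values can then be relabelled.

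The next lemma is a lower bound through singular values, in the tradition of Kasiviswanathan et al.\ (2010) and Nikolov et al.\ (2013).

\begin{lem}\label{lem:radon}
There are $\alpha,c_2\in(0,1/2)$ such that the following holds for all sufficiently large odd $P$. Let $\sigma$ have independent Bernoulli$(\alpha)$ entries, and let $Y\in\R^K$ be produced from $\sigma$ by a mechanism that is $(1,\alpha)$-differentially private under changes of one bit. Then $\E\|Y-A\sigma\|_1\geq c_2KP^{p/2}$.
\end{lem}

The exponent in Theorem \ref{thm:sorted} can now be explained. We take $b\approx1/\epsilon$. Relabelling needs the gap $u$ to exceed the typical fluctuation $bP^{p/2}$, and the database has about $uP^d$ observations. Hence $n\epsilon\approx P^{(3d-1)/2}$, and the error is about $u/n\approx P^{-d}$.

When $n$ is very large compared with $k$, the nonlinearity of depth raises the cost further.

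\begin{theorem}\label{thm:laplace}
Let $k\geq32$, $n\epsilon\geq k^22^k$ and $0\leq\delta\leq\epsilon e^{-k}$. There are collinear points $z_1,\ldots,z_k$ with
$$\cE(z_1,\ldots,z_k;\R^d)\geq\frac{k}{512\,n\epsilon}.$$
\end{theorem}

Running the Laplace version of Ramsay and Chenouri's Mechanism 5 at each point, with budget $\epsilon/k$, gives error $k/(n\epsilon)$. So for fixed $k$, $n\epsilon\to\infty$ and $\delta/\epsilon\to0$, their proposal is optimal up to an absolute constant for the least favourable points.

\section{Algorithms for Private Depth Values}

We first privatize a sorted list in which one record may perturb every entry. Call $y,y'\in[0,n]^n$ \emph{$\Gamma$-adjacent} if, for some index $i_0$,
$$\max_{i\neq i_0}|y_i-y_i'|\leq2\qquad\text{and}\qquad\sum_{i\neq i_0}|y_i-y_i'|\leq\Gamma.$$
For a list $y$ of any length and $s,t\in\R$, define
$$G_y(t)=t+\#\{i\colon y_i\leq t\},\qquad Q_y(s)=\inf\{t\colon G_y(t)\geq s\}.$$
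Because of the added term $t$, the quantile function $Q_y$ is $1$-Lipschitz. The dyadic intervals of $[J]$ are the sets $\{(i-1)2^s+1,\ldots,i2^s\}\subset[J]$. With $\Lambda_J=1+\log_2J$, each element lies in at most $\Lambda_J$ of them, and each interval is a disjoint union of at most $2\Lambda_J$ of them.

The mechanism below averages $Q_y$ over randomly displaced windows. The displacements are the tree noise of Dwork et al.\ (2010) and Chan et al.\ (2011). The idea of hiding an insertion by adding such noise to ranks is due to Imola et al.\ (2025).

\begin{mech}\label{mech:sort}
The input is $y\in[0,n]^n$ and the parameter is $\Gamma$. With $\ell_0=\log(n/\delta)$ and a large absolute constant $C$, set
$$h=\big\lceil C\ell_0^2/\epsilon+C(\ell_0^2\Gamma/\epsilon^2)^{1/3}\big\rceil,\qquad J=\lceil2n/h\rceil.$$
Draw independent standard Gaussians $Z_I$, for the dyadic intervals $I$ of $[J]$, and $\xi_1,\ldots,\xi_J$. Compute
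$$\zeta_j=\kappa\sqrt{2\Lambda_J}\sum_{I\ni j}Z_I,\qquad Y_j=\frac1h\int_{(j-1)h}^{jh}Q_y(s+\zeta_j)\,ds+\kappa\sqrt{3+6\Gamma/h}\;\xi_j.$$
For $i\in[n]$, let $j(i)$ be the least $j\in[J]$ with $jh-Y_j\geq i$, or $J$ if there is none. Output $\widetilde y_i=Y_{j(i)}$, clipped to $[0,n]$.
\end{mech}

\begin{lem}\label{lem:sort}
The outputs of Mechanism \ref{mech:sort} on $\Gamma$-adjacent inputs are $(\epsilon,\delta)$-close, and $\E\|\widetilde y-y^\uparrow\|_1\leq12hn$.
\end{lem}

\begin{theorem}\label{thm:free}
Let $0<\delta\leq1/2$, and let $\D$ be any $[0,1]$-valued depth with sensitivity $c_\D/n$, where $c_\D\geq1$. Its sorted sample values can be released with $(\epsilon,\delta)$-differential privacy, for all databases in $\R^d$, with expected mean absolute error at most
$$Cc_\D\left[\Big(\frac{\ell_0}{n\epsilon}\Big)^{2/3}+\frac{\ell_0^2}{n\epsilon}\right],\qquad \ell_0=\log(n/\delta),$$
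where $C$ is an absolute constant.
\end{theorem}

This mechanism sees only the depth values, so it has every invariance that $\D$ has. Since $2d/(3d-1)\to2/3$, Theorem \ref{thm:sorted} shows that no larger exponent is valid in all dimensions.

To do better for halfspace depth in a fixed dimension, we reduce $\Gamma$ from $n$ to about $n/r$. Let $\cU$ be finite with $|\cU|\geq2$, and put $\ell=\log(n|\cU|/\delta)$. Let $\cH$ be the family of subsets of $\cU$ cut out by closed halfspaces, so that $\log|\cH|\leq C\ell$. Let $\cH(x,x')$ consist of those that separate $x$ and $x'$. For $g\in\R^{\cH}$, $z\in\cU$ and $T>0$, define a soft minimum and its gradient by
$$S_z(g)=-T\log\sum_{H\ni z}e^{-g(H)/T},\qquad \gamma_{z,g}(H)=\frac{\ind{z\in H}\,e^{-g(H)/T}}{\sum_{H'\ni z}e^{-g(H')/T}}.$$
For $g_\X(H)=nF_n(H)$, the probability measure $\gamma_{z,g_\X}$ favours the halfspaces that nearly attain the depth of $z$.

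We privately find a set $\cV$ of $O(r^d)$ points such that these halfspaces rarely separate a point from its representative in $\cV$. Noise on the counts hides the move of a representative, and only the rare separations remain to be hidden. The search for $\cV$ runs the reweighting method of Chazelle and Welzl (1989) with the exponential mechanism of McSherry and Talwar (2007). The noise on the counts serves the same purpose as the mechanism of Muthukrishnan and Nikolov (2012).

\begin{mech}\label{mech:main}
Either $z_1,\ldots,z_k\in\cU$ are distinct public points (the public case), or $k=n$ and $z_i=X_i$ (the sample case). Given $1\leq r\leq k$ and a large constant $C$, set
$$T=C\ell^2r^{(d-1)/2}/\epsilon,\qquad R=\lceil r\log|\cH|\rceil,\qquad\theta=\log_2(R|\cU|^2/\delta_0),\qquad\Gamma=1800k/r,$$
and let $\rho(x,x')=k^{-1}\sum_i\gamma_{z_i,g_\X}(\cH(x,x'))$.
\begin{enumerate}
\item For $s=1,\ldots,R$, let $\pi_s$ be the probability measure on $\cH$ proportional to $2^{N_s(H)}$, where $N_s(H)$ counts the earlier rounds whose chosen pair is separated by $H$. Among the pairs $(x,x')\in\cU^2$ with $\pi_s(\cH(x,x'))\leq1/r$, which include those with $x=x'$, choose one with probability proportional to $(\rho(x,x')+1/r)^\theta$.
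\item Let $\bar\pi=R^{-1}\sum_s\pi_s$. By a rule that depends only on $\bar\pi$, choose a maximal $\cV\subset\cU$ whose distinct points satisfy $\bar\pi(\cH(v,v'))>1/(2r)$. Order it as in (G2), and partition each $H\cap\cV$ into a smallest family $\mathcal I(H)$ of dyadic intervals.
\item With independent standard Gaussians $Z_I$, set $W(H)=\kappa\sqrt{2\Lambda_{|\cV|}}\sum_{I\in\mathcal I(H)}Z_I$. Let $y_i$ be $S_{z_i}(g_\X+W)$, clipped to $[0,n]$.
\item In the public case, add independent $N(0,2\kappa^2\Gamma)$ noise to each $y_i$. In the sample case, apply Mechanism \ref{mech:sort} to $y$, with $(\epsilon_0,\delta_0)$ in place of $(\epsilon,\delta)$. Output the result divided by $n$.
\end{enumerate}
\end{mech}

\begin{theorem}\label{thm:upper}
Let $\cU\subset\R^d$ be finite, $0<\delta\leq1/2$ and $\ell=\log(n|\cU|/\delta)$. Then
$$\cE^\uparrow(\cU)\leq C\ell^2(n\epsilon)^{-2d/(3d-1)},$$
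and all distinct $z_1,\ldots,z_k\in\cU$ satisfy
$$\cE(z_1,\ldots,z_k;\cU)\leq C\ell^3\,\frac{k^{1/2-1/(2d)}}{n\epsilon}.$$
\end{theorem}

\begin{remark}
Theorems \ref{thm:sorted} and \ref{thm:upper} locate the budget at which privacy stops being free. Take $\cU=[n^5]^d$, $\delta=n^{-2}$ and $\epsilon=n^{-\beta}$ with $0\leq\beta<1$. Then $\cE^\uparrow(\cU)=o(n^{-1/2})$ if and only if $\beta<(d+1)/(4d)$.
\end{remark}

\begin{remark}
The first bound of Theorem \ref{thm:upper} extends, in expectation over the sample, to independent draws from a density on $[0,1]^d$ with a known upper bound. With probability at least $1-1/n$, no observation is within $c'n^{-d-2}$ of the affine hull of $d$ or fewer others, where $c'$ depends on $d$ and the bound. On this event, rounding to a grid of polynomially small mesh preserves the orientation of every $(d+1)$-tuple, and hence every sample depth.
\end{remark}

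\section{Concluding Remarks}

The obstacle to a consistent private release of the sample depth values is the labelling. Without labels, and with polynomially small $\delta$, the optimal worst-case error for halfspace depth on a grid of polynomial size is $(n\epsilon)^{-2d/(3d-1)}$ up to logarithms.

Three questions remain. For arbitrary data in $\R^d$, our bounds place the exponent between $2/3$ and $2d/(3d-1)$. For $\delta=0$, Theorems \ref{thm:sorted} and \ref{thm:points} hold but we give no matching mechanism. Finally, the hard databases have many repeated points, and the error may be smaller for samples from a smooth distribution.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beimel, A., Moran, S., Nissim, K., and Stemmer, U. (2019). Private center points and learning of halfspaces. \emph{COLT}.
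\item Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14.
\item Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4.
\item Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010). Differential privacy under continual observation. \emph{STOC}.
\item Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9.
\item Gao, Y. and Sheffet, O. (2020). Private approximations of a convex hull in low dimensions. arXiv preprint.
\item Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. \emph{STOC}.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69.
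\item Imola, J., Boninsegna, F., Keller, H., Aamand, A., Roy Chowdhury, A., and Pagh, R. (2025). Differentially private quantiles with smaller error. arXiv:2505.13662.
\item Kasiviswanathan, S. P., Rudelson, M., Smith, A., and Ullman, J. (2010). The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. \emph{STOC}.
\item Liu, R. Y., Parelius, J. M., and Singh, K. (1999). Multivariate analysis by data depth: descriptive statistics, graphics and inference. \emph{Ann. Statist.}, 27.
\item Matou\v sek, J. (1999). \emph{Geometric Discrepancy}. Springer.
\item McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.
\item Montgomery, H. L. and Vaughan, R. C. (1973). The large sieve. \emph{Mathematika}, 20.
\item Muthukrishnan, S. and Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. \emph{STOC}. arXiv:1203.5453.
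\item Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}.
\item Ramsay, K. and Chenouri, S. (2021). Differentially private depth functions and their associated medians. arXiv:2101.02800.
\item Ramsay, K., Jagannath, A., and Chenouri, S. (2022). Differentially private multivariate medians. arXiv:2210.06459.
\item Ramsay, K. and Spicker, D. (2023). Differentially private projection-depth-based medians. arXiv:2312.07792.
\item Raskhodnikova, S. and Smith, A. (2015). Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912.
\item Raskhodnikova, S., Smith, A., Wagaman, C., and Zavyalov, A. (2026). Local node differential privacy. arXiv:2602.15802.
\item Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proc. International Congress of Mathematicians}, Vol. 2.
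\end{list}}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:mask}]
Integrating over $Z$ shows that $\mathcal M(f(Z))$ and $\mathcal M(f'(Z+a))$ are $(\epsilon_0,2\delta_0)$-close. By (P2), $\mathcal M(f'(Z+a))$ and $\mathcal M(f'(Z))$ are $(\epsilon_0,\delta_0)$-close. Combine the two statements, using $e^{\epsilon_0}\leq2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
\emph{The databases.} Write points as $(a,y)\in\R^p\times\R$ and call $y$ the height. Let $v_i=e_i$ for $i\leq p$ and $v_d=-(e_1+\cdots+e_p)$. Put $\eta=P^{-4}$ and $\phi(j)=j-\eta j^2$, which increases on $[-L,L]$. For $q=(w,t)$ and $i\in[d]$, define
$$\nu_i=t+w^\top v_i,\qquad\lambda_i=\frac{1+2\eta(\nu_i-t)}{d},\qquad z_q=\sum_{i=1}^d\lambda_i\,(v_i,\phi(\nu_i))-\Big(0,\frac{\eta}{2d}\Big).$$
Then $|\nu_i|\leq4dP$, $\sum_i\nu_i=dt$, $\sum_i\lambda_i=1$ and $\lambda_i\geq2/(3d)$. Also,
\begin{equation}\label{eq:z}
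z_q=\big(O(P^{-3}),\ t+O(P^{-2})\big).
\end{equation}
Let $B=24duP^p$, $B_d=B$, and $B_i=B+uP^{i-1}$ for $i\leq p$. Place the following observations.
\begin{itemize}
\item \emph{Posts:} $B_i$ observations at $(v_i,\phi(j))$, for $i\in[d]$ and integers $-L\leq j<L$.
\item \emph{Markers:} $u$ observations at each $z_q$.
\item \emph{Columns:} $b$ observations at $(a,j+1/2-\sigma_{a,j})$, for $a\in\cA\cup(-\cA)$ and integers $|j|\leq L'$. Here $\sigma_{a,j}=0$ for $a\in-\cA$.
\end{itemize}
These number $n_0=O(uP^d)$ in total. Add two more kinds.
\begin{itemize}
\item \emph{Feet:} $n_0+1$ observations at each $(v_i,-4dL)$.
\item \emph{Caps:} all remaining observations, divided as evenly as possible among the $d$ points $(v_i,\phi(L))$.
\end{itemize}
For $C_1$ large, each cap has more observations than all posts, markers, columns and feet together. All coordinates are $O(P)$ and are multiples of $1/(2dP^8)$. A scaling and a translation, which preserve depth, therefore move everything into $[P^{10}]^d$. Property (i) is immediate.

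\emph{Halfspaces containing a marker.} Suppose a closed halfspace $H$ contains $z_q$ and no cap. The point $z_q$ lies directly below a convex combination of the caps, and that combination is outside $H$. Hence $H=\{(a,y)\colon y\leq f(a)\}$ for an affine $f$. Let $\mu_i$ be the least integer $j\geq-L$ with $\phi(j)>f(v_i)$. Then $\mu_i\leq L$, and $H$ contains $B_i(\mu_i+L)$ observations of post $i$. Put $\Delta=\mu-\nu$. Since $z_q\in H$,
$$\sum_i\lambda_i\phi(\nu_i)-\frac\eta{2d}\leq\sum_i\lambda_if(v_i)<\sum_i\lambda_i\phi(\mu_i).$$
Now $\phi(\mu_i)-\phi(\nu_i)=(1-2\eta\nu_i)\Delta_i-\eta\Delta_i^2$ and $d\lambda_i(1-2\eta\nu_i)=1-2\eta t+O(\eta^2P^2)$. Therefore
$$-\frac\eta2<(1-2\eta t)\sum_i\Delta_i-\eta\sum_i\Delta_i^2+O(\eta/P).$$
As $\Delta$ has integer entries and $P$ is large,
\begin{equation}\label{eq:dich}
\Delta=0\qquad\text{or}\qquad\textstyle\sum_i\Delta_i\geq1.
\end{equation}

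From now on, suppose also that $z_q$ is on the boundary of $H$. Then $\sum_i\lambda_if(v_i)\geq-L$ and every $f(v_i)<L$, so every $f(v_i)\geq-3dL$. Thus $H$ contains all feet, and $f$ has slope $O(P)$. By \eqref{eq:z}, $f$ equals $t+O(P^{-2})$ at $0$ and at the horizontal position of every marker. So $H$ contains all markers $z_{(w',t')}$ with $t'<t$ and none with $t'>t$. Each partial derivative $f(e_i)-f(0)$ has size at most $4dL$, so $|f(a)|\leq L'-1$ on $\cA\cup(-\cA)$. Column $a$ therefore has at least $b(L'+f(a)-1/2)$ observations in $H$. Pairing $a$ with $-a$, the columns contribute at least
\begin{equation}\label{eq:col}
2bP^p(L'+t-1).
\end{equation}

\emph{The case $\Delta=0$.} This case occurs when $f(v_i)=\phi(\nu_i)-\eta/(2d)$ for all $i$. In general, the numbers $\phi(\nu_i)-f(v_i)$ are positive with $\lambda$-average $\eta/(2d)$, so $f(v_i)=\nu_i+O(P^{-2})$. Hence $f(a)=t+w^\top a+O(P^{-2})$ on the columns, and $f(a)$ is strictly within $1/2$ of $j_a=t+\near{w^\top a}$. Column $a$ then contributes exactly $b(L'+j_a+\sigma_{a,j_a})$, and $j_a+j_{-a}=2t$.

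If $H$ contains $z_{(w',t)}$, apply \eqref{eq:dich} to that marker. The corresponding $\Delta$ has entries $(w-w')^\top v_i$, which sum to zero, so $w'=w$. The number of observations in $H$ is thus exactly $c_q+b(A\sigma)_q$, where
$$c_q=d(n_0+1)+\sum_iB_i(\nu_i+L)+u\big(P^p(t+3dP)+1\big)+2bP^p(L'+t).$$

\emph{The case $\sum_i\Delta_i\geq1$.} Compared with the first case, the posts gain
$$\sum_iB_i\Delta_i\geq B-2Lu\sum_{i\leq p}P^{i-1}\geq4duP^p.$$
The feet and markers lose nothing. By \eqref{eq:col} and $(A\sigma)_q\leq P^p$, the columns lose at most $3bP^p\leq3uP^p$. So the count is larger than in the first case. A halfspace that contains a cap also has a larger count. This proves (ii).

\emph{The offsets.} Up to an additive constant,
$$c_q=t\Big(\sum_iB_i+uP^p+2bP^p\Big)+u\sum_{i\leq p}P^{i-1}w_i.$$
The last sum takes each value in $\{0,\ldots,P^p-1\}$ once, and the coefficient of $t$ exceeds $uP^p$. Hence the $c_q$ are $u$-separated.

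\emph{Property (iii).} We measure depth in numbers of observations. A column observation has depth at most $n_0$, as the halfspaces $\{a_1\geq2\}$ and $\{a_1\leq-2\}$ show. For post $i$ and its foot, take $f(v_i)=\phi(L-1)$ and $f(v_{i'})=-5dL$ for $i'\neq i$. This halfspace contains one foot and no cap, so these observations have depth at most $2n_0+1$. A marker has depth between $d(n_0+1)$ and $d(n_0+1)+n_0$. A cap has depth at least its own multiplicity, which is larger still. So for every $\sigma$, the markers come after all posts, columns and feet and before all caps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:radon}]
We first bound the nuclear norm $\|A\|_*$, the sum of the singular values. Let $\Omega=[1/2,1]\cap(2\pi/P)\mathbb Z$, so that $|\Omega|\asymp P$. For $(a,\omega)\in\cA\times\Omega$, define
$$\varphi_{a,\omega}(a',j)=P^{-1/2}\ind{a'=a,\ j\in[P]}\,e^{\mathrm i\omega j},\qquad\psi_{a,\omega}(w,t)=K^{-1/2}e^{\mathrm i\omega(t+w^\top a)}.$$
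Let $\Phi$ and $\Psi$ be the matrices with these columns. The columns of $\Phi$ are orthonormal. Columns of $\Psi$ with different $\omega$ are orthogonal, since $t$ runs over $6d$ full periods. The block of $\Psi$ with a given $\omega$ has the same operator norm as the $p$th tensor power of the matrix $P^{-1/2}(e^{\mathrm i\omega w(2+j/P)})_{0\leq w,j<P}$.

The large sieve inequality (Montgomery and Vaughan, 1973) states that
$$\sum_j\Big|\sum_{w=0}^{P-1}x_we^{2\pi\mathrm iw\vartheta_j}\Big|^2\leq(P+1/\tau)\sum_w|x_w|^2$$
when the $\vartheta_j$ are $\tau$-separated modulo $1$. Here we may take $\tau=1/(4\pi P)$, so $\|\Psi\|_{\rm op}^2\leq(1+4\pi)^p$.

For each $j\in[P]$ and each $w$, the value $t=j-\near{w^\top a}$ is in the range of row indices. Therefore
$$\operatorname{Re}\big(\psi_{a,\omega}^*A\varphi_{a,\omega}\big)=\frac{P}{\sqrt{PK}}\sum_w\cos\big(\omega(\near{w^\top a}-w^\top a)\big)\geq\frac{\cos(1/2)}{\sqrt{6d}}P^{p/2}.$$
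Summing over $(a,\omega)$ and using $\|A\|_F^2=KP^p$ gives
\begin{equation}\label{eq:nuc}
\|A\|_*\geq\frac{|\tr(\Psi^*A\Phi)|}{\|\Psi\|_{\rm op}}\geq cP^{d+p/2}\geq c_1\sqrt M\,\|A\|_F
\end{equation}
for some $c_1\in(0,1)$. Take $\alpha=c_1^2/56$.

Let $\hat\sigma=\E[\sigma\mid Y]$. Each $\hat\sigma_j$ is a $[0,1]$-valued function of $Y$ with mean $\alpha$, so $\E[\hat\sigma_j\mid\sigma_j=0]\leq2\alpha$. By privacy and independence of the bits,
$$\E\hat\sigma_j^2=\E\sigma_j\hat\sigma_j=\alpha\,\E[\hat\sigma_j\mid\sigma_j=1]\leq\alpha(2e\alpha+\alpha)\leq7\alpha^2.$$
Put $S=\Cov(\hat\sigma)/(\alpha(1-\alpha))$. Then $\Cov(\sigma-\hat\sigma)=\alpha(1-\alpha)(I-S)$, so $0\preceq S\preceq I$ and $\|S\|_F^2\leq\tr S\leq14\alpha M=c_1^2M/4$. Since
$$\|A\|_*\leq\sqrt M\,\|A(I-S)\|_F+\|A\|_F\|S\|_F,$$
inequality \eqref{eq:nuc} gives $\|A(I-S)\|_F\geq c_1\|A\|_F/2$. Thus $U=A(\sigma-\hat\sigma)$ satisfies
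$$\E\|U\|_2^2=\alpha(1-\alpha)\tr\big(A(I-S)A^\top\big)\geq\alpha(1-\alpha)\|A(I-S)\|_F^2\geq cKP^p.$$
Each entry of $V=A\sigma-\E A\sigma$ is a sum of $P^p$ independent centred variables bounded by $1$. Hence $\E V_q^2\leq P^p$ and $\E V_q^4\leq3P^{2p}$. As $U=V-\E[V\mid Y]$, we get $\E\|U\|_4^4\leq48KP^{2p}$. H\"older's inequality now yields
$$\E\|U\|_1\geq(\E\|U\|_2^2)^{3/2}(\E\|U\|_4^4)^{-1/2}\geq cKP^{p/2}.$$
Finally, $U=(A\sigma-Y)-\E[A\sigma-Y\mid Y]$, so $\E\|U\|_1\leq2\E\|Y-A\sigma\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sorted}]
The first inequality follows by restricting a mechanism to the grid. For the second, put $b=\lfloor1/\epsilon\rfloor$ and $u=\lceil2bP^{p/2}/c_2\rceil$, where $P$ is the largest odd integer for which $C_1uP^d\leq n$. Then $P\asymp(n\epsilon)^{2/(3d-1)}$, $uK\asymp n$ and $P^{10}\leq N$.

Take a private mechanism with worst-case error $\cE$, and run it on $\X^\sigma$ with $\sigma$ as in Lemma \ref{lem:radon}. By (P1) and Lemma \ref{lem:embed}(i), its output is $(1,\alpha)$-differentially private in $\sigma$, provided $\delta\leq\alpha\epsilon/e$.

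Order the rows so that $c_q$ increases, and let
$$y_q=c_q+b(A\sigma)_q=c_q+b\alpha P^p+bV_q.$$
Let $y^*$ be obtained by clipping each $bV_q$ to $[-u/2,u/2]$. Since the $c_q$ are $u$-separated, $y^*$ is sorted. Using $(|x|-u/2)_+\leq x^2/(2u)$, we have
$$\E\|y^\uparrow-y\|_1\leq2\E\|y-y^*\|_1\leq Kb^2P^p/u\leq c_2KbP^{p/2}/2.$$
Split the block in Lemma \ref{lem:embed}(iii) into $K$ consecutive groups of $u$ positions. Let $\widetilde y_q$ be $n$ times the average output over the $q$th group. Then $\E\|\widetilde y-y^\uparrow\|_1\leq n^2\cE/u$. Applying Lemma \ref{lem:radon} to $Y_q=(\widetilde y_q-c_q)/b$ gives
$$c_2KbP^{p/2}\leq\E\|\widetilde y-y\|_1\leq n^2\cE/u+c_2KbP^{p/2}/2.$$
Hence
$$\cE\geq\frac{c_2}2\cdot\frac{uK}n\cdot\frac{bP^{p/2}}n\asymp(n\epsilon)^{(d-1)/(3d-1)-1}=(n\epsilon)^{-2d/(3d-1)}.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:points}]
Put $u=b=\lfloor1/\epsilon\rfloor$ and let $P$ be the largest odd integer with $C_1P^d\leq k$. Then $C_1uP^d\leq n$, $P^{10}\leq N$ and $ck\leq K\leq k$. The points $z_q$ of Lemma \ref{lem:embed} are distinct, because their depths are distinct when $\sigma=0$. Add any $k-K$ further grid points. From private estimates $\widetilde\D_q$, form $Y_q=(n\widetilde\D_q-c_q)/b$. As in the previous proof, Lemma \ref{lem:radon} applies. It shows that the mean absolute error is at least $c_2KbP^{p/2}/(kn)\asymp k^{1/2-1/(2d)}/(n\epsilon)$.
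\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laplace}]
Depths within a plane do not change when the plane is embedded in $\R^d$, so take $d=2$. Put $s=\lfloor k/(16\epsilon)\rfloor$ and $m=k2^k$. Let $\beta_1,\ldots,\beta_m$ be the concatenation of all words in $\{0,1\}^k$, and set $\beta_j=0$ for all other integers $j$.

The database $\X^0$ has $s$ observations at $(-1,j)$ and $s(1+\beta_j-\beta_{j-1})$ at $(1,j)$, for each $j\in[2m]$. The rest are divided evenly between two caps at $(\pm1,2m+1)$. Since $n\geq8ms$, each cap has at least $2ms$ observations. If the word $\omega$ was placed at positions $o+1,\ldots,o+k$, obtain $\X^\omega$ by moving the $s$ observations at $(-1,m-o)$ up by one unit. With $z_i=(0,(m+i+1)/2)$, we claim that under $\X^\omega$
\begin{equation}\label{eq:word}
n\HD(z_i;F_n)=s(m+i-1+\omega_i).
\end{equation}

A halfplane containing a cap has at least $s(m+i)$ observations. Any other halfplane with $z_i$ on its boundary lies below a line whose heights at $\pm1$ satisfy $h_\pm<2m+1$ and $h_-+h_+=m+i+1$. The integers $j_\pm=\lfloor h_\pm\rfloor$ satisfy $j_-+j_+\geq m+i$, and the halfplane contains at least
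$$s\big(j_--\ind{j_-=m-o}\big)+s\big(j_++\beta_{j_+}\big)$$
observations. This is at least $s(m+i)$ unless $(j_-,j_+)=(m-o,o+i)$. In that case the count equals the right side of \eqref{eq:word}, and the case occurs when $h_\pm=j_\pm+1/2$. This proves the claim.

We finish with a packing argument, as in Hardt and Talwar (2010). Suppose a private mechanism has error at most $s/(16n)$. Rounding its output by means of \eqref{eq:word} gives a word $\hat\omega$ with at most $k/8$ wrong bits in expectation under $\X^\omega$. So $\hat\omega$ is within Hamming distance $k/4$ of $\omega$ with probability at least $1/2$. Under $\X^0$, the probability of this event averaged over $\omega$ is at most $e^{-k/8}$, by Hoeffding's inequality. Then (P1) gives
$$1/2\leq e^{s\epsilon}(e^{-k/8}+s\delta)\leq e^{-k/16}+(k/16)e^{-15k/16},$$
which is false for $k\geq32$. The error therefore exceeds $s/(16n)\geq k/(512n\epsilon)$.
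\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sort}]
Note that $\kappa=O(\sqrt{\ell_0}/\epsilon)$ and $\Lambda_J=O(\ell_0)$, with absolute constants. By Gaussian tail bounds and the choice of $h$, each of the events
$$E_1=\Big\{\max_j|\zeta_j|\leq h\Big\},\qquad E_2=\Big\{\max_j\kappa\sqrt{3+6\Gamma/h}\,|\xi_j|\leq h\Big\}$$
has probability at least $1-\delta_0$. On $E_1$, the $j$th displaced window lies in $[(j-2)h,(j+1)h]$.

\emph{Privacy.} With $h$ and $J$ held fixed, the vector $(Y_j)$ is defined for lists of any length. We pass from $y$ to $y'$ by deleting entry $i_0$, perturbing the other entries, and inserting $y'_{i_0}$. We show that each step gives $(2\epsilon_0,5\delta_0)$-close vectors, by Lemma \ref{lem:mask} with $\mathcal M$ the addition of the $\xi$-noise. By (P2), it is enough to shift $Z$ so that on $E_1$ the two vectors of window averages are at squared distance at most $3+6\Gamma/h$. Fact (P1) then gives $(6\epsilon_0,15e\delta_0)$-closeness, which is enough.

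For the perturbation, write $G,Q$ and $G',Q'$ for the two lists. Then $G'(t)\leq G(t+2)$ and conversely, so $\|Q-Q'\|_\infty\leq2$. Computing the area between the graphs in two ways gives $\int|Q-Q'|=\int|G-G'|\leq\Gamma$. Almost every point lies in at most three windows. So with no shift, Jensen's inequality bounds the squared distance by $(3/h)\int|Q-Q'|^2\leq6\Gamma/h$.

For an insertion of the value $x$, we have $G^+=G+\mathbf 1_{[x,\infty)}$. With $s_0=G(x)$, the definition of $Q$ gives
$$Q^+(s)=Q(s)\ \text{ for }s\leq s_0,\qquad Q^+(s+1)=Q(s)\ \text{ for }s>s_0,\qquad\|Q^+-Q\|_\infty\leq1.$$
The set $\{j\in[J]\colon(j-2)h>s_0\}$ is a disjoint union of at most $2\Lambda_J$ dyadic intervals. A fixed shift of $Z$ of norm at most $1/\kappa$ therefore adds $1$ to exactly these $\zeta_j$. After this shift, the $j$th averages agree unless $(j-2)h\leq s_0<(j+1)h$. At most three averages differ, each by at most $1$. A deletion is the same step in reverse.

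\emph{Accuracy.} On $E_1\cap E_2$ we have $|Y_j-Q_y(jh)|\leq3h$ for all $j$. The function $\chi(s)=s-Q_y(s)$ is $1$-Lipschitz, with $\chi(0)=0$, $\chi(Jh)=n$ and
$$\#\{i\colon y_i<Q_y(s)\}\leq\chi(s)\leq\#\{i\colon y_i\leq Q_y(s)\}.$$
For $j=j(i)$, the definition gives $\chi(jh)\geq i-3h$ and $\chi((j-1)h)<i+3h$, so $\chi(jh)<i+4h$. Set $y^\uparrow_i=0$ for $i<1$ and $y_i^\uparrow=n$ for $i>n$. It follows that
$$y^\uparrow_{i-4h}-3h\leq\widetilde y_i\leq y^\uparrow_{i+4h}+3h.$$
Summing over $i$ and telescoping gives $\|\widetilde y-y^\uparrow\|_1\leq3hn+8hn$. The complement of $E_1\cap E_2$ contributes at most $2\delta_0n^2\leq hn$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $y_i=n\D(X_i;F_n)/c_\D$. Adjacent databases give $n$-adjacent vectors. Apply Mechanism \ref{mech:sort} with $\Gamma=n$ and multiply the output by $c_\D/n$. By Lemma \ref{lem:sort}, the result is private and has expected mean absolute error at most $12c_\D h/n$.
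\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The case $|\cU|=1$ is trivial. We analyse Mechanism \ref{mech:main}, assuming in the sample case that $rT\leq n$. This is verified when $r$ is chosen. For $g,f\in\R^{\cH}$, the definitions give
\begin{equation}\label{eq:gibbs}
\gamma_{z,g+f}\leq e^{2\|f\|_\infty/T}\gamma_{z,g},\qquad S_z(g+f)-S_z(g)=\int_0^1\sum_H\gamma_{z,g+tf}(H)f(H)\,dt.
\end{equation}

\emph{Steps 1 and 2 are private.} Let $\rho'$ correspond to an adjacent database. By \eqref{eq:gibbs}, $\rho'\leq e^{2/T}\rho$ in the public case and $\rho'\leq e^{2/T}\rho+1/n$ in the sample case. In both cases $\rho'+1/r\leq e^{3/T}(\rho+1/r)$, and conversely. The eligible pairs depend only on earlier rounds, so each round is $(6\theta/T,0)$-differentially private. We have $\theta=O(\ell)$, $R=O(r\ell)$ and, because $d\geq2$, $T\geq C\ell^2\sqrt r/\epsilon$. By (P3), the sequence of chosen pairs is $(\epsilon_0,\delta_0)$-differentially private. Step 2 is post-processing.

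\emph{Step 2 finds good representatives.} In each round, the chosen value of $\rho+1/r$ is less than half the largest eligible value with probability at most $|\cU|^22^{-\theta}=\delta_0/R$. Call the sequence of pairs \emph{good for $\X$} if this never happens.

The total weight $\sum_H2^{N_s(H)}$ grows by a factor of at most $1+1/r$ per round. It thus ends at no more than $|\cH|e^{R/r}\leq e^{2R/r}$, and each $H$ separates the chosen pair in at most $3R/r$ rounds. Averaging over $H$ with respect to $k^{-1}\sum_i\gamma_{z_i,g_\X}$ shows that the chosen values of $\rho+1/r$ sum to at most $4R/r$.

A pair with $\bar\pi(\cH(x,x'))\leq1/(2r)$ is eligible in at least $R/2$ rounds. For a good sequence, it therefore satisfies $(R/4)\rho(x,x')\leq4R/r$. By maximality of $\cV$, every $x\in\cU$ then has a representative $v(x)\in\cV$ with
\begin{equation}\label{eq:rep}
\rho(x,v(x))\leq16/r.
\end{equation}

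\emph{The noise $W$ is small.} The measure $\bar\pi$ has rational weights, so (G1) gives $|\cV|=O(r^d)$. By (G2), $|\mathcal I(H)|=O(r^{d-1}\ell)$. Hence every $W(H)$ has variance $O(\ell^3r^{d-1}/\epsilon^2)$. If the constant in $T$ is large, then conditionally on any outcome of step 1,
$$\E\|W\|_\infty\leq T\qquad\text{and}\qquad\Pr(\|W\|_\infty>T)\leq\delta_0.$$

\emph{Steps 3 and 4 are private.} Fix a sequence that is good for $\X$, and let $\X'$ replace the observation $x$ by $x'$. Shift each $Z_I$ by
$$a_I=\frac{\ind{v(x)\in I}-\ind{v(x')\in I}}{\kappa\sqrt{2\Lambda_{|\cV|}}}.$$
Then $\|a\|_2\leq1/\kappa$. If $W'$ is the shifted noise, then $g_{\X'}+W'=g_\X+W+f$, where
$$f(H)=\big(\ind{x'\in H}-\ind{v(x')\in H}\big)-\big(\ind{x\in H}-\ind{v(x)\in H}\big).$$
Suppose $\|W\|_\infty\leq T$. Since $\|f\|_\infty\leq2\leq T$, \eqref{eq:gibbs} gives
$$|S_{z}(g_{\X'}+W')-S_{z}(g_\X+W)|\leq\min\Big\{2,\ e^4\sum_H\gamma_{z,g_\X}(H)|f(H)|\Big\}.$$
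By \eqref{eq:rep}, the sum of these bounds over $z=z_1,\ldots,z_k$ is at most $32e^4k/r\leq\Gamma$. Clipping does not increase the differences. In the sample case only one evaluation point changes, so the two vectors $y$ are $\Gamma$-adjacent. In the public case their squared distance is at most $2\Gamma$. By Lemma \ref{lem:sort} or (P2), step 4 makes them $(\epsilon_0,\delta_0)$-close. By Lemma \ref{lem:mask}, the outputs on $\X$ and $\X'$, given the sequence, are $(2\epsilon_0,5\delta_0)$-close.

To combine the two parts, fix an output event. Let $\psi$ and $\psi'$ be its probabilities under $\X$ and $\X'$, as functions of the sequence of pairs. For good sequences, $\psi\leq\min\{1,e^{2\epsilon_0}\psi'\}+5\delta_0$. Therefore
$$\E_\X\psi\leq\E_\X\min\{1,e^{2\epsilon_0}\psi'\}+6\delta_0\leq e^{3\epsilon_0}\E_{\X'}\psi'+7\delta_0.$$
This holds for every ordered pair of adjacent databases, so the mechanism is $(\epsilon,\delta)$-differentially private.

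\emph{Accuracy.} A soft minimum is within $T\log|\cH|$ of the minimum. Hence
$$\E\max_i|y_i-n\HD(z_i;F_n)|\leq T\log|\cH|+\E\|W\|_\infty=O(\ell^3r^{(d-1)/2}/\epsilon).$$
In the public case, step 4 adds expected error $O(\sqrt{\ell k/r}/\epsilon)$ to each $y_i$. Taking $r=k^{1/d}$ proves the second bound.

In the sample case, write $m=n\epsilon$. Since sorting does not increase $\ell_1$ distances, Lemma \ref{lem:sort} bounds the mean absolute error by
$$\frac Cm\Big(\ell^3r^{(d-1)/2}+(\ell^2m/r)^{1/3}\Big).$$
Suppose $m\geq C'\ell^7$ for a large constant $C'$, and take $r=(m/\ell^7)^{2/(3d-1)}\in[1,n]$. Then $rT/n=O(\ell^2r^{(d+1)/2}/m)=O(m^{-2/5})$, so $rT\leq n$ as assumed. The two terms in the bound are equal, and the error is
$$O\big(\ell^{(2d+4)/(3d-1)}m^{-2d/(3d-1)}\big),\qquad\text{where }\ \frac{2d+4}{3d-1}\leq\frac85.$$
If $1\leq m<C'\ell^7$, use Theorem \ref{thm:free} instead. Since $2d/(3d-1)-2/3\leq2/15$, its bound is $O(\ell^2m^{-2d/(3d-1)})$ in this range. If $m<1$, a constant output suffices.
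\end{proof}

\end{document}
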